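# Linear Growth Rates for Smooth Surrogate Losses at a Bounded Cost in Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth surrogate losses with positive curvature have $\mathcal H$-consistency bounds that grow at best like a square root. Other surrogates have linear bounds, but the known general constructions need about as many scores as the rank of the target loss. We prove that the number of scores needed for a linear bound is controlled by the number that a smooth surrogate needs for consistency alone. Suppose that a finite target loss has a calibrated, convex, differentiable surrogate with $d$ scores whose sets of minimizers are non-empty and bounded. Then it has a polyhedral surrogate and an infinitely differentiable convex surrogate, each with a linear bound and $(2d)^{O(d^2)}$ scores. This count does not depend on the number of labels or predictions. For strictly convex surrogates, $3d(d+1)/2$ scores suffice. Conversely, every calibrated polyhedral surrogate can be smoothed without losing its dimension or its linear rate. Thus, the smooth and polyhedral dimensions of a target loss bound each other.

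## 1. Introduction

A learner facing a discrete target loss usually fits $d$ real-valued scores with a convex surrogate and then decodes them. The *dimension* $d$ is the number of functions to be learned. The *growth rate* describes how surrogate error converts into target error. Can a surrogate do well on both counts?

Excess error bounds (Zhang, 2004; Bartlett et al., 2006) and $\mathcal H$-consistency bounds (Awasthi et al., 2022) quantify the conversion. Frongillo and Waggoner (2021) showed that the rate is linear for calibrated polyhedral surrogates, and at best a square root for smooth, locally strongly convex ones. Mao, Mohri, and Zhong (2024) proved that it is exactly a square root for margin-based, comp-sum and constrained losses with positive curvature, and asked how one should then choose a surrogate. Cao et al. (2025) and Mohri and Zhong (2026) subsequently built smooth convex surrogates with linear rates.

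The dimension of these constructions is tied to the rank of the target loss or the number of labels. Consistency can require far fewer scores (Ramaswamy and Agarwal, 2016). For example, $\lceil\log_2 n\rceil$ scores suffice for $n$-class classification with abstention at cost at most $1/2$ (Ramaswamy et al., 2018). To our knowledge, it was open for every $d\ge2$ whether a target with a smooth $d$-dimensional surrogate might need arbitrarily many scores for a linear rate. This is the smooth case of the question of how polyhedral and general convex surrogates compare in dimension (Finocchiaro et al., 2020, 2024).

**Our results.** We show that this cannot happen when the surrogate has non-empty bounded sets of minimizers.

- Every calibrated differentiable convex surrogate of this kind can be replaced by one with a linear rate and dimension $(2d)^{O(d^2)}$. The replacement can be polyhedral or $C^\infty$ (Theorem 3, our main result).
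- If minimizers are unique, dimension $3d(d+1)/2$ suffices, even without differentiability (Theorem 2).
- Smoothing a polyhedral surrogate costs neither dimension nor rate (Theorem 1).

The results hold for every finite target loss. They concern existence: we do not control the constant in the linear bound or the size of the surrogate's description. Appendix A discusses related work further.

## 2. Preliminaries

**Target losses.** The labels are $\mathcal Y=\{1,\dots,n\}$, and $\Delta$ is the probability simplex. A target loss is a finite family of vectors $\ell_r\in\mathbb R^n_+$, indexed by reports $r$. For $p\in\mathbb R^n_+$, let $|p|=\sum_y p_y$ and $\gamma(p)=\operatorname{argmin}_r\langle p,\ell_r\rangle$. As is customary, each report is assumed to be the unique optimum for some $p$. We will use the identity
$$\gamma(p+q)=\gamma(p)\cap\gamma(q)\quad\text{whenever the right side is non-empty.}$$

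**Surrogate losses.** A surrogate of dimension $d$ consists of convex functions $L_y\colon\mathbb R^d\to\mathbb R_+$. Write $L_p=\sum_y p_yL_y$ and $L_p^*=\inf L_p$. The surrogate is *polyhedral* if each $L_y$ is a maximum of finitely many affine functions. It is *coercive* if each $L_y$ tends to infinity at infinity, or equivalently has a non-empty bounded set of minimizers.

The surrogate is *calibrated* with link $\psi$ if, for every $p\in\Delta$,
$$\inf\{L_p(z):\psi(z)\notin\gamma(p)\}>L_p^*.$$
The conditional regrets are $R_L(z,p)=L_p(z)-L_p^*$ and $R_\ell(r,p)=\langle p,\ell_r\rangle-\min_{r'}\langle p,\ell_{r'}\rangle$.

## 3. $\mathcal H$-consistency bounds

A surrogate has a *linear rate* if, for some link $\psi$ and constant $C$,
$$R_\ell(\psi(z),p)\le C\,R_L(z,p)\qquad\text{for all }z\text{ and all }p\in\Delta.\tag{1}$$
Let $\mathcal H$ be complete, that is, $\{h(x):h\in\mathcal H\}=\mathbb R^d$ for every input $x$. Taking expectations in (1) gives, for every distribution and every $h\in\mathcal H$,
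$$\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)\le C\big(\mathcal E_L(h)-\mathcal E^*_L(\mathcal H)+\mathcal M_L(\mathcal H)\big).$$
Here $\mathcal E$ is the expected loss, with $\ell$ evaluated through $\psi$, and $\mathcal E^*$ is its infimum over $\mathcal H$. The minimizability gap $\mathcal M$ is $\mathcal E^*$ minus the expected best-in-class conditional loss. It therefore suffices to prove (1).

A polyhedral surrogate *separates* $\ell$ if any two distributions that share a surrogate minimizer, and each have a unique optimal report, have the same optimal report. Calibration implies separation.

**Theorem 1 (Smoothing).** *Suppose that a polyhedral surrogate of dimension $D$ separates $\ell$. Then $\ell$ has a polyhedral surrogate and a coercive convex $C^\infty$ surrogate with Lipschitz gradient, each of dimension $D$ and with a linear rate.*

*Proof.* Call the surrogate $F$. There is a finite set $V$ containing a minimizer of every $F_p$. Add to each $F_y$ the $\ell_\infty$-distance to a cube containing $V$. This only shrinks the sets of minimizers, so we may assume that $F$ is coercive.

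Let $\Gamma_z=\{p\in\Delta:z\text{ minimizes }F_p\}$. The full-dimensional polytopes among the $\Gamma_v$, $v\in V$, cover $\Delta$. Distributions with a unique optimal report are dense, so by separation each such polytope has a common optimal report. Every non-empty $\Gamma_z$ lies in one of them. Indeed, if $\Gamma_v$ contains a relative interior point of $\Gamma_z$, then the affine function $F_p(v)-F_p(z)$ is non-negative on $\Gamma_z$ and vanishes at that point, hence on all of $\Gamma_z$. Let $r(z)$ be a report optimal throughout $\Gamma_z$.

For fixed $z$, both $R_\ell(r(z),\cdot)$ and $R_F(z,\cdot)$ are affine on each covering polytope, and the first vanishes wherever the second does. Comparing them at the finitely many vertices gives $R_\ell(r(z),p)\le C_zR_F(z,p)$.

Now consider the polyhedra on which the individual affine pieces of the $F_y$ are active. By Farkas' lemma, there is $\epsilon>0$ such that any of them that meet a common ball of radius $2\epsilon$ have a common point. For the ball centered at $z$, choose such a point $v(z)$ depending only on which polyhedra it meets. Add these finitely many points to $V$, and fix $t\in(0,1]$ with $t\operatorname{diam}V\le\epsilon$.

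Let $v^*\in V$ minimize $F_p$, let $e=t(v^*-v(z))$, and let $\|w\|\le\epsilon$. A piece of $F_y$ active at $z+w+e$, with slope $g$, is also active at $v(z)$. Hence
$$F_y(z+w+e)-F_y(z+w)\le\langle g,e\rangle\le t\big(F_y(v^*)-F_y(v(z))\big).$$
For any random vector $W$ with $\|W\|\le\epsilon$, the surrogate $\tilde F_y(z)=\mathbb E F_y(z+W)$ thus satisfies $R_{\tilde F}(z,p)\ge tR_F(v(z),p)$. So (1) holds with the link $z\mapsto r(v(z))$. Take $W=0$ for the first claim, and $W$ with a $C^\infty$ density for the second. ∎

Applied to the surrogate of Ramaswamy et al. (2018), this gives a $C^\infty$ abstention loss with $\lceil\log_2 n\rceil$ scores and a linear rate.

## 4. Strictly convex surrogates

We first treat surrogates with unique minimizers. They include all strongly convex surrogates and all coercive strictly convex ones.

**Theorem 2 (Quadratic dimension).** *Let $L$ be a calibrated surrogate of dimension $d$ such that every $L_p$, $p\in\Delta$, has exactly one minimizer. Then the conclusion of Theorem 1 holds with $D=3d(d+1)/2$.*

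**Proof sketch.** The minimizer of $L_p$ determines the whole set $\gamma(p)$, and chains of such sets have length at most $d$. We process ties in $d$ stages. Each stage locates the minimizer approximately, and then cancels exactly the mass responsible for a nearby tie. The stages are linear programs, and their composition is dual to one polyhedral surrogate. Appendix C contains the proof.

There is no bound in the opposite direction. For ordinal regression, $\ell_{r,y}=|r-y|$, the polyhedral surrogate $|z-y|$ has dimension one. The sets $\gamma(e_1+e_j)=\{1,\dots,j\}$ form a chain of length $n-1$, so unique minimizers require $d\ge n-1$ by Lemma 7.

## 5. General smooth surrogates

Flat regions allow arbitrarily long chains of ties, so the preceding argument no longer applies. The dimension can still be bounded in terms of $d$ alone.

**Theorem 3 (Linearization of smooth surrogates).** *There is a function $f(d)=(2d)^{O(d^2)}$ with the following property. If a finite target loss has a calibrated, coercive, differentiable convex surrogate of dimension $d$, then the conclusion of Theorem 1 holds with $D\le f(d)$.*

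**Proof sketch.** Near a distribution minimized at $u$, let $E$ be the span of the gradients of its labels. Let $X\subseteq E$ contain the directions that affect its target ties. We set aside mass that can be balanced along $X$ using a finite list of tangent planes. This removes many ties at once. We then combine the remaining mass with a large multiple of mass drawn from what was set aside. At the new minimizer, either $E$ is larger or $X$ is smaller. The recursion thus has depth $O(d^2)$, and each level multiplies the dimension by $O(d^3)$. Appendix D contains the proof.

**Corollary 4.** *For a finite target loss, let $d_{\rm sm}$ be the least dimension of a calibrated, coercive, differentiable convex surrogate. Let $d_{\rm lin}$ be the least dimension of one that is also $C^\infty$ with a linear rate. Let $d_{\rm poly}$ be the least dimension of a calibrated polyhedral surrogate. Then*
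$$d_{\rm sm}\le d_{\rm lin}\le d_{\rm poly}\le f(d_{\rm sm}).$$

## 6. Conclusion

Among coercive smooth surrogates, bounded dimension never forces the square-root rate. A family of target losses has such surrogates in bounded dimension exactly when it has polyhedral ones in bounded dimension. In that case, smoothness and a linear $\mathcal H$-consistency bound are available together.

## Appendix A. Related work

Finocchiaro et al. (2020) showed that convex and polyhedral surrogates are equally powerful in dimension one. Finocchiaro et al. (2024) showed that calibration of a polyhedral surrogate can be checked on its exact minimizers. The comparison at vertices in Theorem 1 is due to Frongillo and Waggoner (2021). One-dimensional smoothing constructions appear in Khurana et al. (2025) and Finocchiaro et al. (2026).

The surrogates in Theorem 3 are the class studied by Khurana et al. (2025). Lemma 7(a) is a version of their result that strong indirect elicitation is necessary under strong convexity. Lemma 8 is the feasible subspace argument of Ramaswamy and Agarwal (2016). Convolution smoothing, lexicographic linear programming and coverings by shifted cubes are classical tools.

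## Appendix B. Polyhedral surrogates from linear programs

We construct surrogates through their dual programs. Fix a finite set of *types*, each carrying a label. A *population* $m$ gives a non-negative mass to each type, and we call units of mass *agents*. Expressions such as $L_m$ and $\gamma(m)$ refer to the label marginal of $m$.

A *scheme of dimension $D$* gives each type a finite menu of *options*. An option $o$ has a vector $g_o\in\mathbb R^D$ and a value $c_o$. The convex hull of the vectors in each menu must contain $0$. The *worth* of $o$ at a *price* $w$ is $c_o+\langle g_o,w\rangle$.

An assignment $\pi$ distributes the mass of each type over its menu. It is *balanced* if $\sum_o\pi_og_o=0$. It is a *solution* if it maximizes $\sum_o\pi_oc_o$ among balanced assignments of the same population. By linear programming duality, a balanced assignment is a solution exactly when, at some price, every used option has the largest worth in its menu.

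A *part* of a solution $\pi$ is any balanced assignment supported on the options used by $\pi$. Parts are solutions for their own populations, with the same price.

**Lemma 5.** *Consider a scheme whose types are the labels. Suppose that, in each solution, all parts with a unique optimal report have the same one. Then some polyhedral surrogate of the same dimension separates $\ell$.*

*Proof.* Let $F_y(w)$ be the largest worth in the menu of $y$. It is bounded below, so a constant makes it non-negative. By the subgradient condition, $w$ minimizes $F_p$ exactly when $p$ has a solution with price $w$. If $p$ and $q$ share a minimizer, the sum of the corresponding solutions is a solution having both as parts. ∎

**Lemma 6 (Composition).** *Let the types of a scheme $S'$ be the options of a scheme $S$. There is a scheme of dimension $\dim S+\dim S'$ each of whose solutions consists of a solution of $S$ followed by a solution of $S'$.*

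*Proof.* Use pairs $(o,o')$ with vector $(g_o,g_{o'})$ and value $c_o+\epsilon c_{o'}$. The cone of feasible directions at an assignment depends only on its support. There are finitely many such cones, each finitely generated. For small $\epsilon$, the objective on every generator has the lexicographic sign of the pair of objectives. Hence solutions are lexicographically optimal, for all populations. Every balanced assignment of $S$ extends to a balanced assignment of pairs, so the claim follows. ∎

We call the composed schemes *rounds*. If a menu fails the convex hull condition, we add an *escape* option with vector $0$ and a very negative value. By the same argument, solutions avoid escape options whenever some balanced assignment does.

**Models and localization.** Let $\phi-\eta\|\cdot\|^2$ be convex, with $\eta>0$. A *$\delta$-model* of $\phi$ on a ball $B$ is a finite family of supporting planes, each *tagged* by its contact point, with two properties:

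- their maximum $\hat\phi$ satisfies $\hat\phi\ge\phi-\delta$ on $B$;
- every plane attaining the maximum at $z\in B$ has its tag within $\delta$ of $z$.

A fine grid gives a model, since the plane tagged $z'$ lies at least $\eta\|z-z'\|^2$ below $\phi$ at $z$. We always include the horizontal supporting plane.

A *localization round* gives type $i$ the planes of a model of $\phi_i$ as its worth functions. The price of a non-zero solution minimizes $\sum_im_i\hat\phi_i$. With $B$ large and the models fine, the price and all used tags are thus uniformly close to the minimizer of $\sum_im_i\phi_i$.

For a coercive surrogate, we localize with $L_y+\eta\|\cdot\|^2$ and small $\eta$. By compactness, the pair (normalized population, price) is then uniformly close to the set $\{(p,z):z\text{ minimizes }L_p\}$.

## Appendix C. Proof for strictly convex surrogates (Theorem 2)

Write $u(p)$ for the minimizer of $L_p$, $p\ne0$. The surrogate is coercive, so $u$ is continuous. Let $U_r$ be the closure of $\{u(p):\gamma(p)=\{r\}\}$. A *tie set* is a set $\gamma(p)$ with $p\ne0$.

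**Lemma 7.** *(a) $\gamma(p)=\{r:u(p)\in U_r\}$. (b) Every chain $T_0\supsetneq\dots\supsetneq T_k$ of tie sets has $k\le d$.*

*Proof.* (a) If $r\in\gamma(p)$, add to $p$ a vanishing multiple of a distribution with unique optimum $r$. This shows $u(p)\in U_r$. Conversely, if $u(p)\in U_r$, then points linked to $r$ have vanishing regret under $p$. Calibration gives $r\in\gamma(p)$.

(b) Let $T_i=\gamma(p_i)$. We find inductively positive weights $\alpha_0,\dots,\alpha_i$ with the following property. At $z=u(\sum_j\alpha_jp_j)$, all choices $g_j\in\partial L_{p_j}(z)$ with $\sum_j\alpha_jg_j=0$ have rank at least $i$. The case $i=0$ is trivial.

Append a weight $\alpha_{i+1}=\epsilon$. If the property fails along a sequence $\epsilon\to0$, we obtain limiting subgradients $g_0,\dots,g_{i+1}$ at $z$, of rank at most $i$, with $\sum_{j\le i}\alpha_jg_j=0$. By induction, $g_{i+1}$ lies in the span of the others. Perturbing the weights shows that $z$ also minimizes a positive combination of $L_{p_0},\dots,L_{p_{i+1}}$. The tie set of that combination is $T_{i+1}\ne T_i$, contradicting (a). Since ranks are at most $d$, the claim follows. ∎

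The *depth* of a tie set is the largest $k$ for which it ends such a chain. Every singleton is a tie set, so non-singletons have depth at most $d-1$.

Each option will carry a *cargo* in $\mathbb R^n_+$, initially $e_y$. We build stages $j=0,\dots,d-1$, maintaining the following invariant before stage $j$:

> In a solution with input $p\neq0$, the total cargo $p'$ is zero if $\gamma(p)$ is a non-singleton of depth less than $j$. Otherwise, $p'\ne0$ and $\gamma(p')=\gamma(p)$.

**Locating a tie.** The possible totals form a finite union of polyhedral cones, one for each support of a solution. Their normalizations thus form a compact set $\mathcal K$. For a non-singleton tie set $T$ of depth $j$, put
$$Z_T=\{u(p'):p'\in\mathcal K,\ \gamma(p')\supseteq T\}.$$
By the invariant, the inclusion here is an equality. So the compact set $Z_T$ misses $U_r$ for $r\notin T$. Choose $\delta$ so that all these distances exceed $8\delta$. Tie sets of equal depth are incomparable, so distinct sets $Z_T$ are also more than $8\delta$ apart.

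Localize using the losses of the cargos, so that every agent with non-zero cargo gets a tag within $\delta$ of $u(p')$. The agent is *inner* for $T$ if its tag is within $\delta$ of $Z_T$, and *outer* if that distance lies in $(\delta,3\delta]$. Then:

- If some agent is inner or outer for $T$, this $T$ is unique and $\gamma(p')\subseteq T$.
- If some agent is inner, all agents with cargo are inner or outer.
- If $\gamma(p')=T$, all agents with cargo are inner.

**Cancelling a tie.** Let $\Theta(q)$ be the function $r\mapsto\langle q,\ell_r\rangle$ on $T$, modulo constants. Let $\mathcal N$ be the convex cone of non-zero $q\ge0$ for which every report in $T$ is strictly better than every report outside $T$. On $\mathcal N$, we have $\gamma(q)=\operatorname{argmin}\Theta(q)$. Fix $p_T$ with $\gamma(p_T)=T$. Adding a large multiple of $p_T$ moves any $q$ into $\mathcal N$ without changing $\Theta(q)$.

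Let $W=\Theta(\mathbb R^n_+)\cap-\Theta(\mathbb R^n_+)$, a subspace of dimension $k$. The argmin of each element of $W$ is a tie set. The reports in $T$, viewed in the dual of $W$ relative to one of them, have a $k$-dimensional convex hull. A full flag of its faces gives a chain of length $k$ starting at $T$. Hence $k\le d-j$.

Call a cargo $q$ *cancellable* if $\Theta(q)\in W$. Choose a basis $w_1,\dots,w_k$ of $W$ in which $\Theta(q)$ has $\ell_1$-norm at most one for each cancellable cargo. Choose $b_i^\pm\in\mathcal N$ with $\Theta(b_i^\pm)=\pm w_i$. In a round of dimension $d-j$, using these coordinates, a cancellable inner agent may either:

- drop its cargo, with vector $\Theta(q)$ and value $0$; or
- exchange it for $b_i^\pm$, with vector $\Theta(q)\mp w_i$ and value $-1$.

This menu satisfies the convex hull condition. All other inner or outer agents move their cargo into $\mathcal N$ by adding a multiple of $p_T$. The remaining agents keep their cargo. All of these use the vector $0$.

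If no agent is inner, then $\gamma(p')$ is not a non-singleton of depth $j$. The total changes at most by a multiple of $p_T$ with $\gamma(p')\subseteq T$, which preserves $\gamma$.

If some agent is inner, the new total lies in $\mathcal N\cup\{0\}$ and, by balance, has the same $\Theta$ as $p'$. When $\gamma(p')\ne T$, it is therefore non-zero with the same optimal reports. When $\gamma(p')=T$, we have $\Theta(p')=0$, so every cargo present is cancellable. At no price are both $b_i^+$ and $b_i^-$ as good as dropping. Balance then forces every agent to drop its cargo. This proves the invariant.

After $d$ stages, the sets $u(\mathcal K)\cap U_r$ are compact and disjoint. Add a final localization round with precision much smaller than their mutual distances. Any two parts of a solution with non-zero cargo then have the same unique optimal report. Lemma 5 and Theorem 1 apply, and the total dimension is
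$$d(d+1)+\sum_{j=0}^{d-1}(d-j)=\tfrac32d(d+1).\qquad∎$$

## Appendix D. Proof for general smooth surrogates (Theorem 3)

Let $L$ be as in Theorem 3, with link $\psi$. Its gradients are continuous by convexity.

**Lemma 8.** *If $z$ minimizes $L_p$ and $r,r'\in\gamma(p)$, there is a unique $v$ in the span of $\{\nabla L_y(z):p_y>0\}$ such that $\ell_{r,y}-\ell_{r',y}=\langle\nabla L_y(z),v\rangle$ whenever $p_y>0$.*

*Proof.* Let $q$ be a signed vector supported on the support of $p$ with $\sum_yq_y\nabla L_y(z)=0$. For small $t$, the point $z$ minimizes $L_{p\pm tq}$. Hence $\langle p\pm tq,\ell_r-\ell_{\psi(z)}\rangle\ge0$, with equality at $t=0$. So $q\perp\ell_r-\ell_{\psi(z)}$, and likewise for $r'$. The claim follows by linear algebra. ∎

We call $v$ the *tie vector* of $(r,r')$.

### D.1. Dormant types and branching

Types will now be *awake* or *dormant*, and $\mu$ denotes the awake mass. A dormant type $i$ carries $a_i\in\mathbb R^k$ and $b_i\in\mathbb R$. A dormant population $c$ is *neutral* if $\sum_ic_ia_i=0$. A point $z$ is *$\zeta$-safe* for a set of dormant types if
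$$L_c(z)\le\sum_ic_ib_i+\zeta|c|$$
for every neutral $c$ supported on that set.

A scheme *$\zeta$-handles* a class $\mathcal P$ of populations with $\mu>0$ if each dormant type has a *rest* option, with vector and value zero, and every solution $\pi$ with population in $\mathcal P$ satisfies the following.

- **(H1)** In every part of $\pi$, the non-resting dormant mass is at most $C$ times the awake mass. The constant $C$ is independent of $\pi$.
- **(H2)** There are a point $z$ and a set of *marked* options, containing all options of awake types and no rest option, with two properties. First, $z$ is $\zeta$-safe for the types using unmarked options. Second, in every part with population in $\mathcal P$, the marked dormant population is neutral and $\psi(z)$ is optimal for the entire marked population.

**Lemma 9 (Branching).** *Let awake types carry vectors $s_i\in\mathbb R^h$, whose mean $\bar s$ lies in a compact set $\mathcal K$ throughout $\mathcal P$. Suppose that each point of $\mathcal K$ has a neighborhood $O$ such that $\{m\in\mathcal P:\bar s(m)\in O\}$ is $\zeta$-handled in dimension $D$. Then $\mathcal P$ is $\zeta$-handled in dimension $(h+1)(D+4)$, and the bound in (H1) holds for all balanced assignments.*

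*Proof.* Take the $h+1$ grids of open cubes of side $\beta$, shifted by $j\beta(1,\dots,1)/(h+1)$ for $j=0,\dots,h$. Let $\delta<\beta/(2h+2)$. Every ball of radius $\delta$ lies in a cube of some grid, since each coordinate rules out at most one grid. For small $\beta$, the $\delta$-neighborhood of each cube meeting $\mathcal K$ lies in some $O$. Number these finitely many cubes. Attach to cube $l$ its scheme $S_l$ and the vector $\tau_l=(1,l,l^2)$. Let $C$ bound the constants in (H1).

First localize $\bar s$ to precision $\delta$, using $\|\cdot-s_i\|^2$, while dormant agents rest. Then run one independent block of dimension $D+3$ for each grid. In a block:

- An awake agent whose tag lies in cube $l$ uses its menu in $S_l$, appending either $0$ or $C\tau_l$ to the vector. Other awake agents do nothing.
- A dormant agent may rest, or take a non-rest option of any $S_l$ of this grid, appending $-\tau_l$.

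Balance in the first appended coordinate gives (H1) for all balanced assignments.

In a solution with population in $\mathcal P$, all tags lie in a single cube $l$ of some grid. The vectors $\tau_{l'}$ span distinct extreme rays of their cone, so balance in that block excludes the options of all other cubes. By (H1), the solutions of $S_l$ remain feasible. The block therefore carries a solution of $S_l$. Each part with awake mass has its mean within $\delta$ of a tag, hence in $O$. Use the point and the marks of this block for (H2). ∎

### D.2. States

A *state* consists of a point $u$, subspaces $X\subseteq E\subseteq\mathbb R^d$, and vectors $f_i\in\mathbb R^q$ on the awake types. Every non-zero element $c$ of the cone $\mathcal C_0=\{c\ge0:\sum_ic_if_i=0\}$ must satisfy:

- **(S1)** $u$ minimizes $L_c$, and the gradients at $u$ of the labels of $c$ span $E$.
- **(S2)** The tie vectors at $u$ of all pairs in $\gamma(c)$ lie in $X$.

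One state is *higher* than another if it has larger $\dim E$, or equal $\dim E$ and smaller $\dim X$. There are $(d+1)(d+2)/2$ levels.

**Proposition 10.** *Fix a state, finitely many dormant types, and $\zeta>0$. For some $\epsilon>0$, one can $\zeta$-handle the populations whose awake part satisfies $\|\sum_im_if_i\|\le\epsilon\mu$ and for whose dormant types $u$ is $0$-safe. The dimension is bounded in terms of $d$, $k$, $q$ and the level alone.*

We prove this by downward induction on the level. The next lemma is how the induction hypothesis is used.

**Lemma 11.** *Fix the types, vectors $f_i$ on the awake types, and $\zeta>0$. Let $\mathcal Z$ be a compact set of pairs $(m,z)$, with $m$ an awake population of mass one. Suppose that for each $u$ there are vectors $s_i\in\mathbb R^h$ such that, whenever $(m,u)\in\mathcal Z$, the vectors $(f_i,s_i-\bar s(m))$ define a state at $u$ satisfying Proposition 10 in dimension $D$.*

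*Then there is $\delta>0$ with the following property. Subdivide the awake types by finitely many tags in $\mathbb R^d$. Consider the populations whose awake part $m$ satisfies $\sum_im_if_i=0$, and which admit a $\zeta/4$-safe point $\hat z$ within $\delta$ of all tags present, with $(m/\mu,\hat z)$ within $\delta$ of $\mathcal Z$. This class is $\zeta$-handled in dimension $(d+1)(h+1)(D+8)$, with (H1) holding for all balanced assignments.*

*Proof.* Fix $u$ in the projection of $\mathcal Z$. The set $\{\bar s(m):(m,u)\in\mathcal Z\}$ is compact. Apply Proposition 10 at each of its points, with the $b_i$ raised by $\zeta/2$ and tolerance $\zeta/2$. By Lemma 9, for some compact neighborhood $\mathcal K_u$ of that set, we can $\zeta$-handle the class $\mathcal P_u$ defined by three conditions: $\sum_im_if_i=0$, $\bar s\in\mathcal K_u$, and $u$ is $\zeta/2$-safe.

By compactness of $\mathcal Z$ and continuity of $L$, there is $\delta_u>0$ such that a population as in the statement belongs to $\mathcal P_u$ whenever $\delta\le\delta_u$ and $\|\hat z-u\|\le4\delta_u$. Cover the projection of $\mathcal Z$ by finitely many open balls $B(u,\delta_u)$, and let $\delta$ be the least radius. The mean tag lies within $2\delta$ of this projection, and the balls $B(u,3\delta_u)$ cover that compact region. Apply Lemma 9 again, now to the tags. ∎

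### D.3. Proof of Proposition 10

If $\mathcal C_0=\{0\}$, the class is empty for small $\epsilon$. Assume otherwise. The parameters will be chosen in the order $\theta,K,\eta,\epsilon$.

**Step 1: a finite list of tangent planes.** Put $g_y=\nabla L_y(u)$ and $N=E\cap X^\perp$. Let $\Pi$ be the orthogonal projection onto $X$. A type is *eligible* if it occurs in an element of $\mathcal C_0$; its gradient then lies in $E$. Let $\mathcal C_1\supseteq\mathcal C_0$ be the cone of eligible populations with $\sum_yc_y\Pi g_y=0$.

A *ray* of a cone means an extreme ray normalized to mass one. Each of our cones has finitely many. By (S1), the gradients on a ray of $\mathcal C_0$ have a convex hull containing a ball around $0$ in $E$. Let $\kappa>0$ be a common radius.

Let $r_0=\psi(u)$. It is optimal for every population whose gradients at $u$ sum to zero. By Farkas' lemma, each report $r$ has a vector $\xi_r\in E$ with
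$$\sigma_y(r):=\ell_{r,y}-\ell_{r_0,y}-\langle g_y,\xi_r\rangle\ge0\quad\text{for all eligible labels }y.$$
Call $r$ *alive* if it is optimal for some non-zero $c\in\mathcal C_0$. Then $\sigma(r)$ vanishes on the support of $c$, and $\xi_r\in X$ by (S2).

For any label $y$, consider the following equations in $\lambda\in X$:
$$\langle\lambda,\xi_r-\xi_{r'}\rangle=\ell_{r,y}-\ell_{r',y},\qquad r,r'\text{ alive}.\tag{2}$$
Let $\Lambda_y$ be the finite set of points that are the unique solution of some subfamily. If $X=\{0\}$, then $\Lambda_y=\{0\}$.

For each $\lambda\in\Lambda_y$, *list* the tangent plane of $L_y$ at any point of $u+N^\perp$ where the gradient lies in $\lambda+N$. All such points minimize $L_y-\langle\lambda,\cdot\rangle$ on $u+N^\perp$. The tangent plane at one therefore supports $L_y$ at the others, so each $\lambda$ contributes at most one plane. For eligible labels, also list the tangent plane at $u$, called the *home* plane. All listed planes have slopes in $E$.

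The non-negative combinations of listed planes with total slope zero form a polyhedral cone. By calibration at its finitely many rays $c$, there is $\theta\in(0,\min\{1,\zeta/2\})$ such that
$$L_c(z)\le L_c^*+2\theta\quad\Longrightarrow\quad\psi(z)\in\gamma(c).\tag{3}$$

**Step 2: two rounds.** In the first round, dormant agents rest. An eligible awake agent may become an *anchor*, with vector $f_i$ and value $1$. Any awake agent may stay *loose*, with vector and value zero.

The anchors form an element of $\mathcal C_0$ of largest mass below the awake population. This mass is the value of a linear program and is continuous in the population. By compactness, the loose mass is at most $\epsilon'\mu$, where $\epsilon'\to0$ as $\epsilon\to0$.

For the second round, take a ball $B$ centered at $u$ on whose boundary every $L_y$ exceeds $\max_{y'}L_{y'}(u)+3$. For $\eta\le1$, take an $\eta$-model of $L_y+\eta\|\cdot-u\|^2$ on the concentric ball of twice the radius, including the tangent plane at $u$. Let $\hat L_y$ be its maximum. Below, $G$ ranges over the model planes of the agent's label, and $P$ over its listed planes. We specify options by their worth at the price $(z,w,w',w_0,w_1,t_0,t_1)$.

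| Option | Available to | Worth |
|---|---|---|
| active | loose agents, anchors | $G(z)+K^2t_0+Kt_1$ |
| listed | loose agents, anchors | $P(u)+\theta+\langle\Pi\nabla P,w'\rangle$ |
| guide 0 | anchors | $G(z)+\theta-t_0+\langle f_i,w_0\rangle$ |
| guide 1 | anchors | $G(z)+\theta-t_1+\langle\Pi g_y,w_1\rangle$ |

A dormant agent may rest, or take an active or listed option with $b_i+\zeta/2+\langle a_i,w\rangle$ subtracted from its worth. We also add escape options.

Write $m^a,m^0,m^1$ for the active and guide populations. Balance gives
$$m^0\in\mathcal C_0,\quad m^1\in\mathcal C_1,\quad|m^0|=K^2|m^a|,\quad|m^1|=K|m^a|.\tag{4}$$
For small $\epsilon$, no escape is used. Indeed, make all loose agents active, take proportional shares of the anchors as guides, use horizontal model planes, and leave everyone else at home or at rest. This assignment is balanced.

An agent has *moved* unless it is an anchor listed at home or a resting dormant agent. We claim that, in every part of a two-round solution with no escape and with $u$ being $0$-safe,
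$$\text{moved mass}\le C\cdot\text{loose mass},\tag{5}$$
with $C$ independent of $\epsilon$.

There are finitely many polyhedral cones of parts, so it suffices to show that nobody moves in a part without loose mass. Its total value equals its total worth at $z=u$ with all other prices zero. There, an anchor's worth is at most its home worth, and strictly less if it is active or listed elsewhere. The moved dormant population $c$ is neutral, so its total worth is at most $(\theta-\zeta/2)|c|$. Leaving everybody unmoved is balanced. Optimality thus excludes all moves except to guides, and (4) excludes those. This proves (5).

Decompose the anchors into rays of $\mathcal C_0$. The heaviest ray has weight at least a fixed fraction of $\mu$. By (5), for small $\epsilon$ all of its types keep positive mass at home. Call a second-round solution *anchored* if it uses no escape and has a ray $c_*$ of $\mathcal C_0$ with this property.

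**Step 3: price inequalities.** Consider an anchored solution whose price has first block $\hat z$. Put $\rho=K^2t_0+Kt_1$. We compare worths within menus and sum the inequalities.

Compare home with guide 0 along $c_*$. Since $\hat L_y$ dominates the home plane,
$$t_0\ge\hat L_{c_*}(\hat z)-L_{c_*}(u)\ge0.$$
Compare home with guide 1 along any mass-one $c\in\mathcal C_1$ supported on the types of $c_*$. This gives $t_1\ge\langle\sum_yc_yg_y,\hat z-u\rangle$, and hence $t_1\ge\kappa\operatorname{dist}(\hat z,u+N^\perp)$. Comparing home with active along $c_*$ gives
$$\hat L_{c_*}(\hat z)-L_{c_*}(u)+\rho\le\theta.$$
Thus $0\le\rho\le\theta$, and $\hat z\in B$ by convexity. All tags of active agents and guides are within $\eta$ of $\hat z$.

For the rest of the construction, the *new awake* types are the active agents, classified by label, and the two kinds of guides, classified by original type. The *new dormant* types are:

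- resting agents, with $a'=(a_i,0)$ and $b'=b_i+\zeta/2$;
- listed agents, with $a'=(0,\Pi\nabla P)$ and $b'=P(u)+\theta$.

These types do not depend on $\eta$. Comparing their options with the active options, and using $\rho\ge0$, shows that $\hat z$ is $\eta$-safe for the new dormant types present.

Consider the pairs $(m,\hat z)$, with $m=m^a+m^0+m^1$ and $|m^a|=1$, that arise from parts of anchored solutions. Let $\mathcal Z_K$ be the compact set of their accumulation points as $\eta\to0$. For small $\eta$, all such pairs are as close to $\mathcal Z_K$ as desired; if $\mathcal Z_K$ is empty, there are none.

Write $e_c(z)=L_c(z)-L_c(u)$. Each $(m,z)\in\mathcal Z_K$ admits $t_0,t_1\ge0$, with $\rho$ defined as before, such that:

- **(Z1)** $z\in B$ minimizes $L_m$, and $\operatorname{dist}(z,u+N^\perp)\le\theta/(\kappa K)$.
- **(Z2)** $e_c(z)\ge t_j$ for each ray $c$ of $\mathcal C_j$ supported on the support of $m^j$.
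- **(Z3)** Let $c=c^a+c^0+c^1$, where each term is supported on the corresponding term of $m$ and $c^j\in\mathcal C_j$. If listed planes $P_y$ satisfy $\sum_yc_y\Pi\nabla P_y=0$, then
$$L_c(z)\ge\sum_yc_yP_y(u)+(\theta-\rho)|c^a|.$$

For (Z1), balance in the first block shows that $\hat z$ minimizes $\hat L_m$. For (Z2), compare guides with home. For (Z3), compare active and guide options with listed options, and use $t_j\ge0$. These inequalities pass to the limit because supports can only shrink.

We also need the behavior as $K\to\infty$. Take any sequence $(m,z)\in\mathcal Z_K$ and decompose its guides into rays, with weights $\alpha_c$. Along a subsequence, $z\to z_\infty\in u+N^\perp$, the population $m^a$ converges, and each weight either converges or tends to infinity. Call the corresponding rays *light* and *heavy*.

Since $L_m(z)\le L_m(u)$, the sum of the non-negative terms $\alpha_ce_c(z)$ is bounded. So $e_c(z_\infty)=0$ for heavy rays. Next, $L_m(z)\le L_m(z_\infty)$ gives $\sum_{\rm heavy}\alpha_ce_c(z)\to0$. The heavy guides have masses $K^2-O(1)$ and $K-O(1)$, so (Z2) yields $\rho\to0$.

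For a heavy ray, $\sum_yc_yg_y\in N$ is orthogonal to $z_\infty-u$. The equality $e_c(z_\infty)=0$ then forces each of its home planes to touch $L_y$ at $z_\infty$. We have shown that
$$\rho\to0,\qquad\nabla L_y(z_\infty)=g_y\ \text{ for all labels of heavy rays}.\tag{6}$$
In particular,
$$\omega_K:=\sup_{(m,z)\in\mathcal Z_K}K^{-2}\sum_ym^0_y\|\nabla L_y(z)-g_y\|\longrightarrow0.$$

**Step 4: every remaining population leads to a higher state.** In this step, implied constants do not depend on $K$. Let $\tau=(\omega_K+1/K)^{1/2}$. Fix $u'\in B$ and write $g'_y=\nabla L_y(u')$.

For each label $y$, collect the equations (2) that $\Pi g'_y$ satisfies to within $\tau$. For large $K$ they are consistent, since each of the finitely many inconsistent subfamilies has a positive minimal residual. Choose a solution $\lambda_y\in X$. Let $Q_y$ be the orthogonal projection onto the direction space of the solution set. Let $\chi_y$ be the indicator of $\|g'_y-g_y\|\le\tau$.

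Give a new awake type of label $y$ the vector $s_i$ consisting of
$$g'_y,\quad g'_yg_y'^{\top},\quad\lambda_y,\quad Q_y,\qquad\|g'_y-g_y\|,\quad\chi_yg_yg_y^\top,\quad\chi_yg_yg_y'^{\top},$$
where the last three entries are set to zero unless the type is a guide 0. Its dimension is $h=4d^2+2d+1$.

Fix $(m,u')\in\mathcal Z_K$. Let $c$ be any population satisfying (4), with $|c^a|=1$ and $\bar s(c)=\bar s(m)$. Then $u'$ minimizes $L_c$, and the following objects do not depend on $c$:
$$E'=\operatorname{span}\{g'_y:c_y>0\},\qquad\nu=\sum_yc_y\lambda_y,\qquad Q=\sum_yc_yQ_y,$$
$$S=\sum_yc^0_y\chi_yg_yg_y^\top,\qquad S'=\sum_yc^0_y\chi_yg_yg_y'^{\top}.$$
We show that, for large $K$, the cone generated by these populations defines a higher state at $u'$.

Decompose $c^0$ into rays. One ray $c_1$ has weight $\Omega(K^2)$, and its labels satisfy $\|g'_y-g_y\|=O(\omega_K)$. Hence $\dim E'\ge\dim E$. If this inequality is strict, take $X'=E'$; we obtain a higher state.

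Suppose that $\dim E'=\dim E$. Then $E'$ is within $O(\omega_K)$ of $E$. For $r\in\gamma(c)$,
$$0\ge\langle c,\ell_r-\ell_{r_0}\rangle\ge\Omega(K^2)\langle c_1,\sigma(r)\rangle-O(K).$$
So, for large $K$, $\sigma(r)$ vanishes on $c_1$ and $r$ is alive.

Let $r,r'\in\gamma(c)$ have tie vector $v\in E'$ at $u'$, and put $\xi=\xi_r-\xi_{r'}\in X$. On the labels of $c_1$, we have $\langle g'_y,v\rangle=\langle g_y,\xi\rangle$. Solving these equations on a basis gives $\|v-\xi\|=O(\omega_K)$. For every label of $c$, the vector $\Pi g'_y$ therefore satisfies equation (2) for $(r,r')$ to within $\tau$. Consequently $Q_y\xi=0$ and $\langle\lambda_y,\xi\rangle=\ell_{r,y}-\ell_{r',y}$. Summing over $c$ gives
$$\xi\in X^-:=\{x\in X:Qx=0,\ \langle\nu,x\rangle=0\}.$$

For a label of $c^0$ with $\chi_y=1$,
$$\sigma_y(r)-\sigma_y(r')=\langle g'_y,v\rangle-\langle g_y,\xi\rangle=O(\tau).$$
The left side takes finitely many values, so it is zero for large $K$. Thus $S'v=S\xi$. The ray $c_1$ makes $S/K^2$ uniformly positive definite on $E$, and $\|S'-S\|=O(K^2\tau)$. Hence $S'$ is injective on $E'$. Property (S2) therefore holds with
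$$X'=\{v\in E':S'v\in SX^-\},\qquad\dim X'\le\dim X^-.$$
This is a higher state unless $Q=0$ and $\nu=0$.

It remains to exclude that case. Suppose that it occurs for a sequence $(m,u')\in\mathcal Z_K$ with $K\to\infty$. Since $Q=0$, we have $\lambda_y\in\Lambda_y$ for every label of $m$. Pass to a subsequence as in (6), on which the supports and these $\lambda_y$ are also constant. Since $E'\to E$ and $\tau\to0$, we get $\nabla L_y(z_\infty)\in\lambda_y+N$. So the tangent planes $P_y$ at $z_\infty$ are all listed.

By (6), heavy rays have $\lambda_y=\Pi g_y$ and contribute zero to $\nu$. Let $c$ be the limit of $m^a$ plus the light rays. Then $|c^a|=1$ and $\sum_yc_y\lambda_y=0$. The slope of $\sum_yc_yP_y$ thus lies in $N$, so
$$\sum_yc_yP_y(u)=\sum_yc_yP_y(z_\infty)=L_c(z_\infty).$$
Now (Z3) gives $L_c(u')\ge L_c(z_\infty)+\theta-\rho$. In the limit, $0\ge\theta$, a contradiction.

Fix a sufficiently large $K$. By induction, Lemma 11 applies to $\mathcal Z_K$, rescaled to mass one, with the equations (4) and tolerance $\theta$. Choose $\eta\le\theta/4$ so small that every part of an anchored solution with active mass produces a population in the class of that lemma. Append the resulting scheme, which we call the *child*. At the highest level, the argument shows that $\mathcal Z_K$ is empty, and no child is needed.

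**Step 5: verification.** Take a solution $\pi$ of the composite scheme with population in the class of Proposition 10. By (5) and the child's (H1), in every part,
$$\text{mass that moves or does not rest in the child}\le C\cdot\text{loose mass}.\tag{7}$$
Here $C$ is independent of $\epsilon$. This proves (H1).

If $\pi$ has active mass, take the point $z$ and the marks supplied by the child. Otherwise, take $z=\hat z$ and mark nothing in the child. In both cases, $z$ is $\theta$-safe for the new dormant types using options unmarked in the child.

In the composite, mark all options of the original awake types. Also mark the options of original dormant types that move or are marked in the child. The remaining types have $b'=b+\zeta/2$, so $z$ is $\zeta$-safe for them. In each part, the marked original dormant population is neutral, by balance in the $w$-block and the child's (H2).

Fix a part whose population lies in the class. Write its marked population as $W=W_1+W_2$. Here $W_2$ is marked in the child, and $W_1$ consists of the listed agents unmarked in the child. The report $r=\psi(z)$ is optimal for $W_2$. By balance in the $w'$-block and neutrality in the child, the total slope of $W_1$ lies in $N$.

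Let $r^*\in\gamma(W)$, and let $c_*$ be the heaviest ray in a decomposition of the anchors of this part. By (7), $W$ differs from the anchors by mass $O(\epsilon'\mu)$. Therefore
$$0\ge\langle W,\ell_{r^*}-\ell_{r_0}\rangle\ge\Omega(\mu)\langle c_*,\sigma(r^*)\rangle-O(\epsilon'\mu).$$
For small $\epsilon$, this gives $r^*\in\gamma(c_*)$. By (7), each type of $c_*$ also retains mass that is at home and unmarked in the child.

The home slopes of $c_*$ positively span $E$. Choose a population $c'$ on these home planes whose total slope cancels that of $W_1$. Both $W_1+c'$ and $c_*$ then decompose into zero-slope rays of listed planes for which $z$ is $\theta$-safe. Each such ray $c$ is neutral, and its planes sum to a constant that is at most $L_c^*$. Safety gives $L_c(z)\le L_c^*+2\theta$. By (3),
$$r\in\gamma(W_1+c')\cap\gamma(c_*).$$

By (S2), the tie vector of $(r,r^*)$ for $c_*$ lies in $X$. The total slope of $c'$ lies in $N$. Hence $\langle c',\ell_r-\ell_{r^*}\rangle=0$, and so $\langle W_1,\ell_r-\ell_{r^*}\rangle\le0$. Together with optimality for $W_2$, this gives $r\in\gamma(W)$ and proves (H2).

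The two rounds have dimension at most $2q+k+3d+2$. The higher states used by the child have parameters $k'\le k+d$ and $q'\le q+d+2+h$. If their dimensions are at most $D'$, the total is at most
$$2q+k+3d+2+(d+1)(h+1)(D'+8).\tag{8}$$
This completes the induction. ∎

### D.4. Proof of Theorem 3

Start with the labels as awake types and no dormant types. Let
$$\mathcal Z=\{(p,z):p\in\Delta,\ z\text{ minimizes }L_p\},$$
which is compact by coercivity. At a point $u$, use
$$s_y=\big(\nabla L_y(u),\ \nabla L_y(u)\nabla L_y(u)^\top\big).$$
For $(p,u)\in\mathcal Z$, the vectors $s_y-\bar s(p)$ define a state with $X=E$. So Lemma 11 applies. Precede its scheme by a sufficiently precise localization round for $L$.

Every non-zero part of a solution then lies in the handled class, and all its agents are marked. By (H2), a single report is optimal for all parts. Lemma 5 gives a polyhedral surrogate that separates $\ell$, and Theorem 1 gives the two surrogates with linear rates.

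There are $O(d^2)$ levels, so $k=O(d^3)$ and $q=O(d^4)$ throughout. By (8), each level multiplies the dimension by $O(d^3)$ and adds $O(d^4)$. The final dimension is $(2d)^{O(d^2)}$. ∎

## Appendix E. Future work

We do not know whether the bound in Theorem 3 can be made polynomial. Our proofs also leave out two cases: surrogates that are not coercive, and non-polyhedral surrogates that have both kinks and non-unique minimizers. Covering both would bound the polyhedral dimension by a function of the convex calibration dimension. Finally, constructions with explicit constants and efficient evaluation remain to be found.
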